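# Padded Transformers Between AC⁰ and TC⁰: Every Growth Rate of Precision Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomially padded transformers are known to capture L-uniform $\mathsf{AC}^0$ at constant precision and L-uniform $\mathsf{TC}^0$ at logarithmic precision, provided each position stores $\Omega(\log N)$ bits. We show that these are the endpoints of an infinite strict hierarchy, and we identify all of its levels. Under the same storage condition, for every precision $b=O(\log N)$ and every polynomially bounded loop count $r$, padded transformers are equivalent to depth-$O(r)$ circuits with gates for Dyck words of height $2^{O(b)}$. At constant depth, precision $b'$ can simulate precision $b$ if and only if $b=O(b')$. Thus any unbounded precision escapes $\mathsf{AC}^0$, and no sublogarithmic precision reaches $\mathsf{TC}^0$. We also prove that the storage condition is necessary, and that $\Theta(\log N/(b+\log\log N))$ loops are necessary and sufficient to recover $\mathsf{TC}^0$. All separations are unconditional.

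## 1 Introduction

Appending filler symbols to the input of a transformer gives it room for polynomially many parallel computations, and this makes exact descriptions of its expressivity possible (Merrill & Sabharwal, 2025; London & Kanade, 2025). Svete et al. (2026) showed that these descriptions depend little on the architecture. Suppose the **volume**, the product of precision and width, is $\Omega(\log N)$. Then padded transformers with $\log^d N$ loops capture uniform $\mathsf{AC}^d$ at constant precision and uniform $\mathsf{TC}^d$ at logarithmic precision. Svete et al. summarize this as a divide between constant and growing precision.

Their theorems do not cover precision that grows more slowly than $\log N$, so they do not locate this divide. One might expect it to lie above $\log\log N$: that many bits count only to $\operatorname{polylog}N$, which $\mathsf{AC}^0$ circuits can also do (Ajtai & Ben-Or, 1984). We show that there is no single divide. In the model of Svete et al., *every growth rate of precision up to $\log N$ defines a different class* (Table 1).

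| Precision $b$ | Constant depth, known | Constant depth, this paper | Loops to reach $\mathsf{TC}^0$ |
|---|---|---|---|
| $\Theta(1)$ | $\mathsf{AC}^0$ | $\mathsf{DC}[b,1]=\mathsf{AC}^0$ | $\Theta(\log N/\log\log N)$ |
| $\omega(1)$ and $o(\log N)$ | no characterization | $\mathsf{DC}[b,1]$, distinct for each growth rate | $\Theta(\log N/(b+\log\log N))$ |
| $\Theta(\log N)$ | $\mathsf{TC}^0$ | $\mathsf{DC}[b,1]=\mathsf{TC}^0$ | $\Theta(1)$ |

*Table 1. Padded transformers with volume $\Omega(\log N)$. All classes are L-uniform. The Dyck circuit classes $\mathsf{DC}$ are defined in §2.*

Earlier results on the effect of additional bits concern more restricted models. Chakrabarti et al. (2026) separate $p$ bits from $p-1$ bits for one-layer transformers. X. Li et al. (2026) extend the $\mathsf{TC}^0$ characterization to standard positional encodings, and prove logarithmic precision lower bounds for unpadded, constant-width models with particular encodings. Our precision lower bounds allow any constant depth, polynomial width, polynomial padding and arbitrary positional encodings. We obtain the following results.

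1. **An exact characterization at every precision** (Theorem 3.4). With sufficient volume, precision $b$ and $r$ loops give exactly the depth-$O(r)$ circuits with Dyck gates of height $2^{O(b)}$. The main theorems of Svete et al. are the cases $b\in\{1,\log N\}$, $r=\log^dN$.

2. **A strict precision hierarchy** (Theorem 4.6). Unless $b=O(b')$, some one-layer, constant-width, unpadded transformer of precision $b$ cannot be simulated by any constant-depth padded transformer of precision $O(b')$.

3. **The known hypotheses are necessary** (Corollary 4.7). Constant-depth padded transformers equal $\mathsf{AC}^0$ exactly when the precision is constant and the width is $\Omega(\log N)$. They equal $\mathsf{TC}^0$ exactly when the precision is $\Omega(\log N)$.

4. **A tight exchange rate between loops and precision** (Theorem 5.1). With sufficient volume, the model contains $\mathsf{TC}^0$ exactly when $r\cdot(b+\log\log N)=\Omega(\log N)$.

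## 2 Preliminaries

We work in the model of Svete et al. (2026). Appendix A records the details that the proofs use. Inputs are binary strings of length $N$, and logarithms are in base 2. Every result holds for softmax attention (SMAT) and for average hard attention (AHAT), with or without causal masking.

**Fixed-point arithmetic.** At precision $p$, scalars lie in $\mathbb F_p=\{a2^{-p}:a\in\mathbb Z,\ |a|<4^p\}$. The largest element is $B_p=2^p-2^{-p}$. Each operation is followed by rounding to a nearest element of $\mathbb F_p$, so overflow saturates at $\pm B_p$. Sums are accumulated from left to right, with rounding after each addition.

**Transformer families.** A family is **L-uniform** if its parameters and positional encodings can be computed in logspace from $1^N$. It has a constant number of layers, one block of which may be looped. It reads the input followed by polynomially many padding symbols.

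**Dyck circuits.** For a word $z\in\{-1,0,1\}^n$, write $P_i=z_1+\dots+z_i$, with $P_0=0$. Call $z$ **$K$-bounded** if $|P_i|\le K$ for all $i$.

**Definition 2.1 (Dyck gate).** The gate $\mathrm{DYCK}_K$ of **height** $K\geq1$ reads a word $z$, each letter given as the difference of two bits. It outputs 1 if and only if $0\le P_i\le K$ for all $i$ and $P_n=0$.

A **Dyck circuit** consists of NOT gates and unbounded fan-in AND, OR and Dyck gates. Constants and repeated wires are allowed. Its size is the number of gates and wires.

**Notation.** Throughout, $b,D,r$ and their primed versions are positive integer functions, computable in logspace from $1^N$. We assume $D,r\le\operatorname{poly}(N)$ and $b=O(\log N)$. Higher precision is treated by Svete et al.

- $\mathsf{LPT}[b,D,r]$ is the class of languages recognized by L-uniform padded transformers of precision $\Theta(b)$ and width $\Theta(D)$, with $\Theta(r)$ loops.
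- $\mathsf{DC}[b,r]$ is the class recognized by L-uniform Dyck circuits of polynomial size, depth $O(r)$ and heights $2^{O(b)}$.

The volume $bD$ is **sufficient** if $bD=\Omega(\log N)$. Proofs are in Appendices B and C.

## 3 Padded Transformers Are Dyck Circuits

We first recall the known characterization, which builds on London & Kanade (2025) and Merrill & Sabharwal (2025).

**Theorem 3.1 (Svete et al., 2026, §§4–5).** *Let $d\ge0$. With sufficient volume,*
$$\mathsf{LPT}[1,D,\log^dN]=\text{L-uniform }\mathsf{AC}^d,\qquad \mathsf{LPT}[\log N,D,\log^dN]=\text{L-uniform }\mathsf{TC}^d.$$

For $d\ge1$, these circuit classes equal their FO-uniform versions (Merrill & Sabharwal, 2025). We extend both inclusions to all $b$ and $r$.

### 3.1 Lower Bound

**Intuition: Long sums with small prefixes.** An attention head may add polynomially many signed terms, however low its precision. The sign of the result is correct as long as no prefix sum overflows. This suffices to evaluate a Dyck gate, because only the *first* prefix sum that leaves $[0,K]$ has to be detected.

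We assign padding positions to wires and gates, as London & Kanade (2025) do. A single looped layer then updates all gates at once. This handles every loop count without passing through complete problems.

**Lemma 3.2.** *If $bD=\Omega(\log N)$, then $\mathsf{DC}[b,r]\subseteq\mathsf{LPT}[b,D,r]$.*

### 3.2 Upper Bound

Scalar operations on $O(\log N)$ bits are table lookups. The difficulty lies in long sums, which may saturate many times in both directions. Z. Li et al. (2024) use the monotonicity of rounded addition to place such sums in $\mathsf{AC}^0$ at constant precision. We use monotonicity to show that a sum is determined by its longest suffix that can be added without saturation. Dyck gates can find this suffix.

**Lemma 3.3.** *For every width $D$, $\mathsf{LPT}[b,D,r]\subseteq\mathsf{DC}[b,r]$.*

**The picture at all precisions.** The two lemmas give our characterization.

**Theorem 3.4 (Exact expressivity).** *If $bD=\Omega(\log N)$, then*
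$$\mathsf{LPT}[b,D,r]=\mathsf{DC}[b,r].$$

Theorem 3.1 is a special case. Dyck gates of constant height are in uniform $\mathsf{AC}^0$ (Lemma B.3). Those of polynomial height are in uniform $\mathsf{TC}^0$. They also simulate threshold gates, since $\mathrm{DYCK}_n$ accepts the bits $x_1,\dots,x_n$ followed by $c$ letters $-1$ exactly when $\sum_i x_i=c$.

## 4 Precision and Volume Form Strict Hierarchies

Theorem 3.4 leaves open whether many of these classes coincide. At constant depth, we show that they are as distinct as their definition permits.

### 4.1 Separating Precisions

For $w\in\{0,1\}^N$, let $\hat w$ be the word with letters $2w_i-1$. A circuit or transformer **solves $\mathrm{MAJ}_K$** if it outputs $\mathbb 1\{\sum_i\hat w_i>0\}$ whenever $\hat w$ is $K$-bounded. Our separating model is the usual uniform-attention transformer for majority, run at precision $b$.

**Lemma 4.1.** *An L-uniform transformer with precision $b$, one layer, width 2, no padding and no positional encoding solves $\mathrm{MAJ}_{2^b-1}$.*

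We need two circuit lower bounds. The first applies when the heights are very small.

**Lemma 4.2.** *Let $m=\lfloor N^{1/(5\Delta+5)}\rfloor$, and suppose $m\ge\max(128,\log N)$. Every depth-$\Delta$ circuit of AND, OR and NOT gates that solves $\mathrm{MAJ}_{2\Delta+6}$ on $N$ bits has more than $2^{m-2}$ gates.*

**Intuition: Counter range replaces depth.** If at most one input of a NOR gate is 1, the gate equals one minus the sum of its inputs. A tree of such gates is therefore one long signed sum, whose prefix sums are bounded in terms of the height of the tree. A switching lemma shows that circuits need depth close to this height, even under the promise.

Encoding composed promise functions as words of small height is an idea of Ambainis et al. (2020). Blocks containing at most one marked position appear in the lower bound of Barloy et al. (2022). The restriction argument follows the depth hierarchy theorems of Håstad (1986) and Rossman et al. (2015).

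For larger heights we use the polynomial method of Razborov (1987) and Smolensky (1987). It applies because a Dyck gate of height $K$ needs its prefix sums only modulo a power of two of size $O(K)$.

**Lemma 4.3.** *There is a constant $\gamma>0$ with the following property. Let $n$ be odd and $k\geq1$. If a Dyck circuit of size $S$, depth $\Delta$ and heights at most $k$ computes the majority of $n$ bits, then*
$$\big((2k+1)(\log S+3)\big)^\Delta\ge\gamma\sqrt n.$$

Together, the two bounds cover all heights.

**Lemma 4.4.** *For all constants $\Delta,c$ there are integers $a,N_0$ such that the following holds whenever $N\geq N_0$, $k\ge2$ and $k^a\le N$. No Dyck circuit of depth $\Delta$, size $N^c$ and heights at most $k$ solves $\mathrm{MAJ}_{k^a}$ on $N$ bits.*

### 4.2 Separating Volumes

A head has only $2^{O(bD)}$ possible queries, no matter how much padding there is. This limits the information that one layer can move across a cut of the input. We exploit the limit with a communication argument, as Sanford et al. (2023) and Chakrabarti et al. (2026) do for a single layer.

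For a logspace-computable $n=n(N)\le N/2$, let $\mathrm{EQ}_n$ be the language of strings with $w_1\cdots w_n=w_{n+1}\cdots w_{2n}$. It lies in L-uniform $\mathsf{AC}^0$.

**Lemma 4.5.** *If $\mathrm{EQ}_n\in\mathsf{LPT}[b,D,r]$, then $n\le r\,2^{O(bD)}$. Conversely, if $n\le2^{O(bD)}$, then $\mathrm{EQ}_n\in\mathsf{LPT}[b,D,1]$.*

**The constant-depth hierarchy.** Neither precision nor volume can be reduced by more than a constant factor, up to the $\log N$ ceiling.

**Theorem 4.6 (Strict hierarchies).** *If $\mathsf{LPT}[b,D,1]\subseteq\mathsf{LPT}[b',D',1]$, then*
$$b=O(b')\qquad\text{and}\qquad\min(bD,\log N)=O(b'D').$$
*When $b'D'=\Omega(\log N)$, the inclusion holds if and only if $b=O(b')$.*

**Corollary 4.7.** *With all classes L-uniform:*

1. *$\mathsf{LPT}[b,D,1]\subseteq\mathsf{AC}^0$ if and only if $b=O(1)$.*
2. *$\mathsf{LPT}[b,D,1]=\mathsf{AC}^0$ if and only if $b=O(1)$ and $D=\Omega(\log N)$.*
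3. *$\mathsf{LPT}[b,D,1]=\mathsf{TC}^0$ if and only if $b=\Omega(\log N)$.*
4. *Suppose $r=O(N^{1-\varepsilon})$ for some $\varepsilon>0$. Then $\mathsf{LPT}[b,D,r]=\mathsf{DC}[b,r]$ if and only if $bD=\Omega(\log N)$.*

## 5 Looping Compensates for Precision at an Exact Rate

Theorem 3.1 implies that $O(\log N)$ loops recover $\mathsf{TC}^0$ at constant precision. We determine the optimal number at every precision. In constant depth, the model can count $2^b$ bits with Dyck gates, or $\log N$ bits by table lookup. Repeating the better of the two operations is optimal, by Lemma 4.3.

**Theorem 5.1.** *Let $bD=\Omega(\log N)$. Then L-uniform $\mathsf{TC}^0\subseteq\mathsf{LPT}[b,D,r]$ if and only if*
$$r\cdot(b+\log\log N)=\Omega(\log N).$$

## 6 Discussion

**Insufficient volume.** Svete et al. suggest that subclasses of $\mathsf{AC}^0$ are needed to describe transformers of insufficient volume. This can work only at constant precision. With unbounded precision and insufficient volume, Corollary 4.7 and Lemma 4.5 show that the constant-depth class is *incomparable* with $\mathsf{AC}^0$. We do not obtain an exact description of these classes.

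**Looping and separations.** Theorem 3.4 covers every polynomially bounded loop count, but Theorem 4.6 concerns constant depth. At sufficient volume, separating two precisions with $\log^dN$ loops, $d\ge1$, would separate uniform $\mathsf{AC}^d$ from uniform $\mathsf{TC}^d$.

**Bounded-height Dyck languages.** Barloy et al. (2022) ask whether these languages separate the depth levels of $\mathsf{AC}^0$. An OR of $\mathrm{DYCK}_{2K}$ gates solves $\mathrm{MAJ}_K$. Lemmas 4.2 and B.3 therefore show that the least depth of polynomial-size circuits for $\mathrm{DYCK}_K$, for fixed $K$, is $\Theta(K)$. These languages thus occupy infinitely many levels, although we do not separate consecutive ones.

**The role of arithmetic.** Our results concern the saturating, left-to-right fixed-point arithmetic in which Theorem 3.1 is stated. Like the constant-precision constructions of Svete et al., ours use the fact that a saturated normalizer leaves the attention weights positive. Other rounding conventions can give other classes (see X. Li et al., 2026), and we make no claim about them.

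## 7 Conclusion

The precision of a padded transformer determines the height of the Dyck words that it can check in constant depth. With sufficient volume, this height and the loop count determine its expressivity exactly. At constant depth, the resulting classes form a strict hierarchy from $\mathsf{AC}^0$ to $\mathsf{TC}^0$, with one level for each growth rate of precision.

## A Preliminaries

The initial vector at a position is the sum of its symbol embedding and its positional encoding. A layer applies a constant number of attention heads and then a constant-depth ReLU network of width $O(D)$, each with a residual connection. The input is accepted if an affine function of the final vector at the last position is positive.

A head forms queries, keys and values by linear maps. At position $i$ it computes
$$s_{ij}=\langle\mathbf q_i,\mathbf k_j\rangle,\qquad Z_i=\sum_je_{ij},\qquad \mathbf o_i=\sum_j(e_{ij}/Z_i)\,\mathbf v_j,$$
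rounding after every operation. The index $j$ ranges over the **visible** positions: all positions, or those with $j\le i$ under causal masking. In an SMAT, $e_{ij}=\exp(s_{ij}/\tau)$ for a temperature parameter $\tau$. In an AHAT, $e_{ij}$ is 1 if $s_{ij}$ is maximal and 0 otherwise. Our constructions use $\tau=1$. Division by zero returns a fixed value.

We adopt three conventions from Svete et al.

- Scalar operations are computable in uniform $\mathsf{TC}^0$ (Hesse et al., 2002; Chiang, 2025), and hence in logspace.
- A sublayer may work internally at a precision larger by a constant factor. Our upper bounds allow this, and our constructions do not need it.
- Constructions omit layer normalization, while upper bounds allow it. Formally, it is an optional component.

Uniform circuits list their gates in topological order. This loses nothing: given a depth bound $\Delta$, make $\Delta$ copies of every gate, and let copy $t$ read copy $t-1$ of its predecessor gates, with copy 0 a constant.

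## B Theoretical Gadgets

### B.1 Addressing at Any Precision

The following is the familiar squared-distance attention score, applied digit by digit. Let $p$ be a positive multiple of 8, and put $R=2^{p/8}$ and $\lambda=p+2$. For an address $a\in\{0,\dots,R-1\}^n$, define
$$\mathbf q(a)=(2\lambda a_t,\,-\lambda a_t^2,\,-\lambda)_{t\le n},\qquad \mathbf k(a)=(a_t,\,1,\,a_t^2)_{t\le n}.$$

**Lemma B.1.** *Consider a head of precision $p$ in which every key has the form $\mathbf k(a')$ and every value is in $\{-1,0,1\}$. Suppose a position has query $\mathbf q(a)$. Let $z$ be the word of values at its visible positions with key $\mathbf k(a)$, and assume $z$ is nonempty. If $z$ is $(2^p-1)$-bounded or has no letter $-1$, then the output is positive if and only if $\sum_i z_i>0$.*

*Proof.* All coordinates and coordinatewise products are integers of absolute value at most $2\lambda R^2\le2^p-1$, so they are exact. Suppose the running inner product is $s\le0$ before the $t$-th triple. The first product is nonnegative and causes no overflow. The other two are nonpositive. The triple therefore leaves the value $\max(-B_p,\,s-\lambda(a_t-a'_t)^2)$.

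Hence the score is 0 if $a'=a$, and at most $-\lambda$ otherwise. Since $e^{-\lambda}<2^{-p-1}$, both attention types give $e_{ij}=1$ at matching positions and $e_{ij}=0$ elsewhere.

It follows that $1\le Z_i\le B_p$, so the matching positions receive a common weight $\alpha\in[2^{-p},1]$. If $z$ is $(2^p-1)$-bounded, no partial sum overflows and the output is exactly $\alpha\sum_i z_i$. If $z$ has no letter $-1$, the output is $\min(B_p,\alpha\sum_i z_i)$. ∎

### B.2 Saturating Sums and Dyck Gates

**Lemma B.2.** *The left-to-right sum of $\ell$ elements of $\mathbb F_p$ is computed by logspace-constructible Dyck circuits of constant depth, size $(\ell\,2^p)^{O(1)}$ and heights less than $2\cdot4^p$.*

*Proof.* In units of $2^{-p}$, we add integers and clamp to $[-K,K]$ after each addition, where $K=4^p-1$. Let $H=2K$. Replace each summand $a$ by $|a|$ copies of its sign and $K-|a|$ zeros, and prepend $K$ letters $+1$. Table lookups produce the resulting word $z_1\cdots z_n$. The counter
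$$h_0=0,\qquad h_j=\min(H,\max(0,h_{j-1}+z_j))$$
ends at $K$ plus the desired sum.

A *free run* from time $i$ to value $c$ is a sequence $g_i,\dots,g_n$ in $\{0,\dots,H\}$ with $g_j=g_{j-1}+z_j$ and $g_n=c$. One exists if and only if $\mathrm{DYCK}_H$ accepts the concatenation
$$(+1)^a\,z_{i+1}\cdots z_n\,(-1)^c$$
for some $a\in\{0,\dots,H\}$. In constant depth we can therefore find the lexicographically least pair $(i,c)$ that admits a free run $g$. The pair $(n,0)$ always admits one. We claim that $h_n=c$.

The run $g$ visits 0, since otherwise $g-1$ would contradict the minimality of $c$. If $i>0$, it also visits $H$. Otherwise $g$ and $g+1$ would both be free runs. One of $g_i-z_i$ and $g_i+1-z_i$ lies in $[0,H]$, so one of these runs would extend to time $i-1$.

From time $i$ on, $g$ and $h$ follow the same nondecreasing update maps. Their order is preserved, and once equal they remain equal. If $h_i\le g_i$, they meet by the time $g$ visits 0. If $h_i>g_i$, then $i>0$, and they meet by the time $g$ visits $H$. In both cases $h_n=g_n=c$. ∎

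The next lemma is a circuit counterpart of the $O(K)$-layer Dyck recognizer of Yao et al. (2021).

**Lemma B.3.** *On words of length $n$, $\mathrm{DYCK}_K$ has logspace-constructible AND/OR/NOT circuits of depth $O(K)$ and size $(nK)^{O(1)}$.*

*Proof.* The *spread* of an interval $[i,i']$ is the maximum minus the minimum of $P_i,\dots,P_{i'}$. For $j=0,\dots,K$ and all intervals, we compute an integer $f_j(i,i')$, clipped to $[-K,K]$, that equals $P_{i'}-P_i$ whenever the spread is at most $j$. Start with $f_0=0$.

Given $f_j$, put $d_i=0$ and $d_l=f_j(i,l-1)+z_l$ for $i<l\le i'$. Then $d_l=P_l-P_i$ up to and including the first $l$ for which $[i,l]$ has spread $j+1$. So this $l$, if it exists, is the first index at which $d_i,\dots,d_l$ have spread greater than $j$.

If there is no such $l$, set $f_{j+1}(i,i')=f_j(i,i')$. Otherwise we obtain
$$P_i-\min_{[i,l]}P=-\min(d_i,\dots,d_l).$$
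The mirror-image computation gives $P_{i'}-\min_{[l',i']}P$, where $[l',i']$ is the shortest suffix of spread $j+1$. If $[i,i']$ has spread $j+1$, both minima equal the minimum over $[i,i']$. We therefore let $f_{j+1}(i,i')$ be the second quantity minus the first.

Each stage uses constantly many rounds of minima, maxima, selections and binary operations on integers of magnitude $O(K)$. It has constant depth and polynomial size.

Finally, accept if every number $f_K(0,l-1)+z_l$ lies in $[0,K]$ and the last one is 0. This is correct because these numbers equal $P_l$ up to and including the first one outside $[0,K]$. ∎

### B.3 A Switching Lemma for Blocks

Let $m\ge2$, $t=m-1$ and $\theta=1/(8m^3)$. Partition a set of variables into blocks of $m$ bits. An assignment is **legal** if every block contains at most one 1. The **value** of a block is then the position of its 1, or 0 if it has none.

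A random restriction $\rho$ treats the blocks independently. It leaves a block free with probability $\theta$, and otherwise gives it a uniform value in $\{1,\dots,m\}$. A free block may later take any value, including 0.

**Lemma B.4.** *Let $F$ be a DNF with at most $t$ literals per term. With probability at least $1-2^{-t}$, some decision tree computes $F$ on all legal extensions of $\rho$ while querying the values of fewer than $t$ blocks on each path.*

*Proof.* We adapt Razborov's encoding argument (see Beame, 1994). A term restricts each of at most $t$ blocks to a set of allowed values. Delete the terms in which some set is empty. Each remaining set contains a *nonzero* value: a positive literal forces one, and $t<m$ negative literals cannot exclude them all.

Define a decision tree as follows. Take the first term that is not falsified by a block assigned so far. If there is none, output 0. If the term has no free block, output 1. Otherwise query all of its free blocks and repeat.

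Call $\rho$ *bad* if some path makes at least $t$ queries. Fix such a path. Its first $t$ queries split into nonempty groups $J_1,\dots,J_u$, arising from terms $T_1,\dots,T_u$. Only the last group can be incomplete. Extend $\rho$ to $\rho'$ by giving each block of $J_j$ the least nonzero value allowed by $T_j$. Then
$$\Pr[\rho]=\Pr[\rho']\left(\frac{\theta m}{1-\theta}\right)^t\le\Pr[\rho']\,(2\theta m)^t.$$

For each of the $t$ queries, record the index of the block within its term, whether it ends its group, and the answer on the path. There are at most $(2t(m+1))^t\le(2m^2)^t$ possible records.

We claim that $\rho'$ and the record determine $\rho$. Suppose $J_1,\dots,J_{j-1}$ have been found, and overwrite their values in $\rho'$ by the recorded answers. The result extends the partial assignment at which the tree selected $T_j$, so it falsifies every earlier term. It does not falsify $T_j$, because each block of $T_j$ that was free at that point is now either free or set to an allowed value. So $T_j$ is the first term not falsified, and the record identifies $J_j$. Freeing all the groups in $\rho'$ recovers $\rho$.

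Summing over $\rho'$ and over records gives $\Pr[\rho\text{ is bad}]\le(4\theta m^3)^t=2^{-t}$. ∎

## C Proofs

### C.1 Proofs of the Characterization

**Proof of Lemma 3.2.** Fix a circuit family whose heights are at most $K=2^{O(b)}$.

*Step 1: A single gate type.* A *sign gate* has an ordered list of wires $e$, each with a sign $\sigma_e$ and carrying a bit $x_e$. It reads the word $z$ with letters $\sigma_ex_e$. It must output $\mathbb 1\{\sum_e z_e>0\}$ if $z$ is $(K+1)$-bounded or has no letter $-1$. On other words its output is arbitrary.

OR is a sign gate with positive signs. NOT $x$ is the sign gate on $(1,-x)$. AND follows by De Morgan's law.

For a Dyck gate of height $K'\le K$ on letters $u_i-u'_i$, put $\zeta_i=(u_1,-u'_1,\dots,u_i,-u'_i)$. Apply sign gates to the following words:

- $-\zeta_i$, for each $i$, to test $P_i<0$;
- $\zeta_i$ followed by $K'$ letters $-1$, for each $i$, to test $P_i>K'$;
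- $\zeta_n$, to test $P_n>0$.

Output the NOR of all tests. If $P_0,\dots,P_{i-1}\in[0,K']$, the words for index $i$ are $(K+1)$-bounded, so their tests are correct. Thus no test fires on an accepted word, and the first violation in a rejected word is detected. We obtain a uniform circuit of sign gates, of polynomial size $S$ and depth $O(r)$.

*Step 2: Layout.* Choose $p=8cb$, with the integer constant $c$ large enough that $2^p-1\ge K+1$. The *sources* are the constant 1 and the inputs that the circuit uses. Give each source $u$ an address $\mathrm{out}(u)$, and each gate $g$ two addresses $\mathrm{in}(g)$ and $\mathrm{out}(g)$, all distinct. Unused inputs share one further dummy address, which serves as both their query and their key. The $O(S)$ addresses need $O(1+(\log S)/b)$ digits in base $R$.

The first padding position holds the constant 1. Then, for each gate in topological order, we place its wires in order, followed by the gate itself. The output gate is last. The positional encodings store the query, key and sign given below.

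| Position | Query address | Key address | Sign $\sigma$ |
|---|---|---|---|
| source $u$ | $\mathrm{out}(u)$ | $\mathrm{out}(u)$ | $+1$ |
| wire $e$ from $u$ to $g$ | $\mathrm{out}(u)$ | $\mathrm{in}(g)$ | $\sigma_e$ |
| gate $g$ | $\mathrm{in}(g)$ | $\mathrm{out}(g)$ | $+1$ |

The sign is stored as a flag $s=\mathbb 1\{\sigma=-1\}$. There are two more coordinates, a value $v\in\{0,\sigma\}$ and a scratch coordinate $y$, initially 0. The initial $v$ is the input bit at input positions, 1 at the constant, and 0 elsewhere. No query in the table matches a later position, so causal masking has no effect on these positions.

*Step 3: The looped layer.* One head reads the stored queries and keys, takes $v$ as its value, and writes its output to $y$. The feedforward network computes
$$\eta=\mathrm{ReLU}(2^{-p}-\mathrm{ReLU}(y)),\qquad x=1-2^{p-1}\eta-2^{p-1}\eta,\qquad v'=x-2\,\mathrm{ReLU}(x+s-1).$$
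All operations are exact, and they give $x=\mathbb 1\{y>0\}$ and $v'=\sigma x$. The network carries $v$ and $y$ through its hidden layers by their positive and negative parts. It adds $v'-v$ to $v$ and $-y$ to $y$.

By Lemma B.1, in each iteration a source keeps its bit, a wire copies the bit of its origin with the appropriate sign, and a gate acts as a sign gate on its wires. By induction, every gate of depth at most $t$ holds its final value from iteration $2t$ on. So $\Theta(r)$ iterations suffice.

All parameters and encodings are computable in logspace. The width is $O(1+(\log S)/b)$, which is $O(D)$ whenever
$$\log S=O(bD).\tag{1}$$
Sufficient volume implies (1). Any surplus coordinates are set to zero. ∎

**Proof of Lemma 3.3.** Represent each scalar by its $O(b)$ bits, and hardwire the parameters and positional encodings. A layer, including any normalization, is a constant-depth composition of polynomially many operations of three kinds.

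- A unary or binary scalar operation has a logspace-computable table of size $2^{O(b)}\le\operatorname{poly}(N)$. It therefore has a polynomial-size DNF.
- A maximum of polynomially many scalars is computed in constant depth by comparing all pairs.
- A left-to-right sum of polynomially many scalars is computed by Lemma B.2, with heights $2^{O(b)}$.

The embedding and the output layer have the same form. Concatenating the circuits for the $O(r)$ executed layers gives a logspace-constructible circuit of polynomial size and depth $O(r)$. ∎

### C.2 Proofs of the Separations

**Proof of Lemma 4.1.** Embed $w_i$ as $(\hat w_i,0)$. Use zero scores, take the first coordinate as the value, and write the output to the second coordinate. At the last position, $Z=\min(N,B_b)$, so all weights equal some $\alpha\in[2^{-b},1]$. If $\hat w$ is $(2^b-1)$-bounded, nothing overflows and the output is $\alpha\sum_i\hat w_i$. Accept if it is positive. ∎

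**Shortening the input.** A circuit that solves $\mathrm{MAJ}_{K+1}$ on $N$ bits restricts to one that solves $\mathrm{MAJ}_K$ on any $n\le N$ bits. To see this, fix the last $N-n$ bits to $0101\cdots$ if $n$ is even, and to $1010\cdots$ if $n$ is odd. The bound on prefix sums grows by at most 1. An even total changes by $0$ or $-1$, and an odd total by $0$ or $+1$. Neither change affects whether the total is positive.

**Proof of Lemma 4.2.** Let $t=m-1$ and $M=64m^4$, and note that $M\le m^5/2$. Let $\mathcal T_h$ be the tree of height $h$ whose internal nodes are NOR gates, with $m$ children at height 1 and $M$ children at greater heights. An assignment to its leaves is *valid* if each node has at most one child of value 1.

*Step 1: From the tree to a sum.* The word of a leaf is its bit. The word of an internal node is $+1$ followed by the negated words of its children. Under a valid assignment, induction shows that each word sums to the value of its node. Each nonempty prefix sum of an internal node's word has the form $\beta-P$, where $\beta\in\{0,1\}$ and $P$ is a prefix sum of a child's word. So the word of the root is $(h+1)$-bounded. Its length is the number of nodes, which is at most $(m+2)M^{h-1}\le M^h$.

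Encode the letters $+1,-1,+x,-x$ by the bit pairs $11,\ 00,\ 1x,\ 0\bar x$. Each pair contributes twice its letter to $\sum_i\hat w_i$. For $h=\Delta+1$, we obtain at most $2M^h\le N$ bits, and $\hat w$ is $(2\Delta+5)$-bounded with sum twice the root value.

After shortening the input, the given circuit thus yields a depth-$\Delta$ circuit, on literals and constants, that evaluates $\mathcal T_{\Delta+1}$ on valid assignments. Suppose that it has at most $2^{m-2}=2^{t-1}$ gates.

*Step 2: Removing one level.* We prove the following for $j=0,\dots,\Delta$. After a substitution of literals and constants, the circuit evaluates $\mathcal T_{\Delta+1-j}$ on valid assignments, and every gate of depth at most $j$ agrees on those assignments with a decision tree of depth at most $t$.

The case $j=0$ is Step 1. Assume the claim for some $j<\Delta$. Then each gate of depth at most $j+1$, or its negation, agrees on valid assignments with a DNF that has at most $t$ literals per term.

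Take as blocks the sets of leaves under the nodes of height 1. Valid assignments are legal. Draw $\rho$ as in Lemma B.4. The probability that the conclusion of that lemma fails for some gate is at most $1/2$.

The number of free blocks under a node of height 2 is binomial with mean $\theta M=8m$. By the Chernoff bound, it is less than $m$ with probability at most $e^{-m}$. There are at most $N$ such nodes, and $Ne^{-m}\le(2/e)^m<1/2$. So some $\rho$ avoids both kinds of failure.

Under each node of height 2, select $m$ free blocks. Substitute $(\bar y,0,\dots,0)$ for each selected block, with a fresh variable $y$. Set all other free blocks to $(1,0,\dots,0)$. The node above a selected block has value $y$, and all other nodes of height 1 have value 0.

The new variables are therefore the leaves of $\mathcal T_{\Delta-j}$. A valid assignment to them gives a valid assignment to the old tree that extends $\rho$ and has the same root value. A query to a block is answered by querying at most one new variable. This proves the claim for $j+1$.

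*Step 3: Contradiction.* For $j=\Delta$, a decision tree of depth at most $m-1$ computes the NOR of $m$ bits on all inputs with at most one 1. On the all-zero input it leaves some bit unread. Setting that bit to 1 gives a valid input on which it errs. ∎

**Proof of Lemma 4.3.** We use the following theorem (Smolensky, 1987; 1993). There is a constant $\gamma>0$ such that, for odd $n$, every polynomial over $\mathrm{GF}(2)$ that agrees with majority on at least three quarters of $\{0,1\}^n$ has degree at least $\gamma\sqrt n$.

Consider a Dyck gate of height $K\le k$ on $\ell$ letters $u_j-u'_j$. Let $2^s$ be the least power of two that is at least $K+2$, so $2^s\le2k+2$. The first prefix sum to leave $[0,K]$ is $-1$ or $K+1$, and neither has a residue in $\{0,\dots,K\}$ modulo $2^s$. Hence the gate accepts exactly when every $P_i$ has its residue in that set and $P_\ell\equiv0$.

The number $P_i+i$ is the Hamming weight of the bits $u_j,1-u'_j$ for $j\le i$. By Lucas' theorem, binary digit $\nu$ of a Hamming weight is the elementary symmetric polynomial of degree $2^\nu$ over $\mathrm{GF}(2)$. Any condition on $P_i$ modulo $2^s$ is a multilinear polynomial in the lowest $s$ digits. It therefore has degree at most $2^s-1\le2k+1$.

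Consequently every gate, or its negation, tests whether certain polynomials $Q_1,Q_2,\dots$ of degree at most $2k+1$ in its inputs all vanish. Replace this test by
$$\prod_{j=1}^{\lceil\log (4S)\rceil}\Big(1+\sum_i\xi_{ji}Q_i\Big),$$
with independent uniform $\xi_{ji}\in\mathrm{GF}(2)$. On fixed inputs to the gate, this errs with probability at most $1/(4S)$.

Composing these polynomials gives degree at most $((2k+1)(\log S+3))^\Delta$, and error probability at most $1/4$ on each input. Some choice of the $\xi_{ji}$ is then correct on three quarters of the inputs, and the cited theorem applies. ∎

**Proof of Lemma 4.4.** Suppose that such a circuit exists.

*Case 1: $k\le\sqrt{\log N}$.* Lemma B.3 removes the Dyck gates. The result has size polynomial in $N$ and depth at most $\Delta'=Ck\Delta$, for an absolute constant $C$. Take $a$ large enough that $k^a\ge2Ck\Delta+6$ for all $k\ge2$. The circuit then solves $\mathrm{MAJ}_{2\Delta'+6}$. In Lemma 4.2 we have $m=2^{\Omega(\sqrt{\log N})}=\omega(\log N)$. The lemma thus requires superpolynomial size, a contradiction for large $N$.

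*Case 2: $k>\sqrt{\log N}$.* Let $n$ be the odd number in $\{k^a-2,k^a-1\}$. Shortening the input gives a circuit for majority on all inputs of $n$ bits. Since $\log N<k^2$, Lemma 4.3 gives
$$\big((2k+1)(ck^2+3)\big)^\Delta\ge\gamma\sqrt{k^a-2}.$$
This fails for every $k\ge2$ once $a$ is large enough in terms of $\Delta$ and $c$. ∎

**Proof of Lemma 4.5.** Let Alice hold the first $n$ positions. Let Bob hold the rest, including the padding, with the input bits after position $2n$ fixed to 0. Each player maintains the vectors at their own positions, so only attention requires communication. For each head, Alice sends three tables:

- for every possible query, the maximum score over her positions;
- for every query and candidate overall maximum, the partial normalizer after her positions;
- for every query, candidate maximum and candidate normalizer, the partial output vector after her positions.

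These take $2^{O(bD)}$ bits. Alice's positions come first in every sum and are visible to all of Bob's positions. For any query, Bob can therefore determine the maximum, finish the normalizer, and then finish the output, with exactly the roundings of the model. This gives him the outputs at his own positions.

If the head is unmasked, Bob returns the output for every possible query, again using $2^{O(bD)}$ bits. If it is causally masked, Alice needs no reply.

The protocol decides equality of two $n$-bit strings with $r\,2^{O(bD)}$ bits of communication. Any deterministic protocol for equality needs at least $n$ bits, which proves the first claim.

For the converse, $\mathrm{EQ}_n$ has uniform constant-depth AND/OR/NOT circuits of size $O(n)$. Step 1 in the proof of Lemma 3.2 turns them into sign circuits of size $S=O(n)$. Then (1) holds, and the rest of that proof applies. ∎

**Proof of Theorem 4.6.** Assume the inclusion. The language recognized by the family of Lemma 4.1 is in $\mathsf{LPT}[b,D,1]$. By Lemma 3.3, it has Dyck circuits of constant depth, polynomial size and heights at most $k=2^{Cb'}$, for some integer $C\ge1$. Take $a$ from Lemma 4.4.

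If $b\ne O(b')$, then $b/b'\to\infty$ along an infinite sequence of lengths. Since $b=O(\log N)$, we eventually have $k^a\le\min(N,2^b-1)$ along this sequence. At these lengths the circuits solve $\mathrm{MAJ}_{k^a}$, contradicting Lemma 4.4. Hence $b=O(b')$.

Next let $n=\min(2^{bD},\lfloor N/2\rfloor)$. By Lemma 4.5, $\mathrm{EQ}_n\in\mathsf{LPT}[b,D,1]$. The inclusion and the same lemma give $n\le2^{O(b'D')}$. Taking logarithms gives the condition on volume.

Finally, if $b=O(b')$ and $b'D'=\Omega(\log N)$, then Lemmas 3.3 and 3.2 give
$$\mathsf{LPT}[b,D,1]\subseteq\mathsf{DC}[b,1]\subseteq\mathsf{DC}[b',1]\subseteq\mathsf{LPT}[b',D',1].\qquad∎$$

**Proof of Corollary 4.7.** For items 1–3, apply Theorem 4.6 to $\mathsf{AC}^0=\mathsf{LPT}[1,\log N,1]$ and $\mathsf{TC}^0=\mathsf{LPT}[\log N,1,1]$.

In item 4, sufficiency is Theorem 3.4. For necessity, note that $\mathsf{DC}[b,r]$ contains $\mathrm{EQ}_{\lfloor N/2\rfloor}$. If the classes are equal, Lemma 4.5 gives $\lfloor N/2\rfloor\le r\,2^{O(bD)}$. Since $r=O(N^{1-\varepsilon})$, this forces $bD=\Omega(\log N)$. ∎

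### C.3 Proof of the Looping Tradeoff

**Proof of Theorem 5.1.** *Necessity.* If the class contains $\mathsf{TC}^0$, then majority is in $\mathsf{DC}[b,r]$ by Lemma 3.3. Apply Lemma 4.3 with the odd $n\in\{N-1,N\}$, fixing one input bit to 1 if $N$ is even. This gives
$$\big(2^{O(b)}\log N\big)^{O(r)}\ge\gamma\sqrt{N-1}.$$
Taking logarithms proves the bound.

*Sufficiency.* Let $k=\max(2^b,\lceil\log N\rceil)$, so that $\log k\ge(b+\log\log N)/2$. By Lemma 3.2, it suffices to count the ones among polynomially many bits in depth $O(1+\log N/\log k)$, using heights at most $2^b$. Every threshold gate can then be replaced by such a circuit and a comparison.

The number of ones among at most $k$ bits can be written in binary in constant depth. If $k=2^b$, test each possible count with a Dyck gate, as described after Theorem 3.4. Otherwise use a table of polynomial size.

Regard the input bits as a list of nonnegative integers to be added. In one round, split the list into groups of at most $k$ numbers. Within a group, let $c_j$ be the number of ones in binary position $j$. Replace the group by the numbers
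$$\sum_j\mathrm{bit}_i(c_j)\,2^{i+j},\qquad 0\le i<\lceil\log(k+1)\rceil.$$
Their bits are bits of the $c_j$, so a round has constant depth. The total is preserved, so all numbers have $O(\log N)$ bits.

For large $N$ we have $\lceil\log(k+1)\rceil\le\sqrt k$. A round therefore shortens any list of at least $k$ numbers by a factor of at least $\sqrt k/2$. After $O(1+\log N/\log k)$ rounds, at most $\lceil\log(k+1)\rceil=O(\log N)$ numbers remain. The sum of $O(\log N)$ binary numbers is computable by L-uniform $\mathsf{AC}^0$ circuits of size $\operatorname{poly}(N)$ (see Vollmer, 1999). The whole construction has polynomial size and can be carried out in logspace. ∎
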